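\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\oS}{\overline S}
\newcommand{\hK}{\widehat K}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\Ks}{K_\star}
\newcommand{\gs}{\gamma_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nuc}[1]{\|#1\|_*}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\title{Optimal Rates for Learning a Fairness Metric from Bradley--Terry Triplet Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual fairness requires a similarity metric, which in practice must be learned from human judgments. Olson, Zhang, Deng and Sur learn a low-rank Mahalanobis metric to error $O(1/n)$ from $\Theta(n^3)$ Bradley--Terry triplet queries on $n$ individuals, treating the rank, condition number and norm of the metric as constants. We determine the optimal rate. From $m$ random queries, projected gradient descent started at zero recovers a rank-$r$ metric on $\R^p$ with Frobenius error $O(\sqrt{pr/m})$, which is $O(n^{-3/2})$ in their setting. It needs only subgaussian features and a nearly linear number of individuals in $p$, and it does not depend on the condition number. We then let the norm $\beta$ of the metric grow. For features with a Gaussian component, and $\beta$ as large as $n$, a polynomial-time algorithm that knows neither $r$ nor $\beta$ recovers the normalized metric with error $\widetilde O(\sqrt{pr/(\beta m)}+pr/m)$. We prove lower bounds matching the first rate up to a constant and the second up to logarithmic factors.
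\end{abstract}

\section{Introduction}
A decision rule is individually fair if it gives close outcomes to people who are close in a task-specific metric \cite{dwork}. This guarantee concerns each pair of people, which makes it attractive in lending, hiring and medicine. It can be no better than the metric behind it, and that metric usually has to be elicited from experts whose time is scarce. It therefore matters how many judgments are needed, and about how many people.

Olson, Zhang, Deng and Sur \cite{olson} study this question when an expert is shown three individuals and reports which of the last two better resembles the first. They learn a Mahalanobis matrix $\Ks$ by spectral initialization followed by $T$ steps of nonconvex gradient descent. Their main theorem bounds the error by a term that decays geometrically in $T$, plus $O(1/n)$. It uses a constant fraction of all triplets of the $n$ individuals, so the error decays like the inverse cube root of the number of queries. The dimension $p$ is fixed, or satisfies $p^4=o(n)$ in the gradient descent analysis. The constants depend on the rank and condition number of $\Ks$, and at least exponentially on its norm. That norm measures the reliability of the experts, so the guarantee weakens as the experts improve.

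We find the optimal dependence on the number of queries, the dimension, the rank and the reliability. The main difficulty is that the queries share individuals. There may be $n^3$ queries but only $n$ independent feature vectors, and $n$ may be barely larger than $p$.

\paragraph*{Summary of Main Contributions}
We keep the model of \cite{olson}. With $d^2(x,x')=(x-x')^\top\Ks(x-x')$, the response $y_t\in\{-1,1\}$ to a triplet $t=(i,j,k)$ satisfies
\begin{equation}\label{eq:model}
\Pr[y_t=1]=\sigma\big(d^2(x_i,x_j)-d^2(x_i,x_k)\big),\qquad \sigma(z)=\frac1{1+e^{-z}} .
\end{equation}
Here $\Ks$ is positive semidefinite with rank at most $r$. Let $m$ be the expected number of queries.
\begin{enumerate}
\item Theorem \ref{thm:main} shows that Algorithm \ref{alg:gd} converges geometrically to error $O(\sqrt{pr/m})$, under weaker assumptions than those of \cite{olson}. In their setting it replaces $1/n$ by $n^{-3/2}$. It also allows sparse sampling, any rank, any condition number, and $n$ of order $p\log p$.
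\item Theorem \ref{thm:strong} treats metrics of large norm $\beta$. Algorithm \ref{alg:strong} estimates the normalized metric with error $\widetilde O(\sqrt{pr/(\beta m)}+pr/m)$, which decreases as the experts improve.
\item Theorem \ref{thm:lower} shows that both rates are minimax optimal, the second up to logarithmic factors. It also shows that order $p$ individuals are necessary.
\end{enumerate}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} fixes the model. Section \ref{sec:alg} gives the algorithms, Section \ref{sec:results} states their guarantees, and Section \ref{sec:discussion} lists what remains open. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
\paragraph*{Individual Fairness}
The definition is due to Dwork et al.\ \cite{dwork}. Ilvento \cite{ilvento} and Mukherjee et al.\ \cite{mukherjee} learn the metric under other feedback models. The closest work to ours is \cite{olson}, from which we take the model, the sampling scheme and the loss.

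\paragraph*{Metric Learning}
Jain, Mason and Nowak \cite{jain} minimize the triplet loss under a nuclear norm constraint and identify $pr$ as the relevant number of parameters. Their recovery bound gives Frobenius error decaying like $m^{-1/4}$, with a factor exponential in the largest log-odds. Their lower bound concerns excess risk over a norm ball. Chi and Fu \cite{chi} recover a principal subspace from independent one-bit comparisons of quadratic forms, using a spectral statistic like our matrix $G$.

\paragraph*{Low-Rank Estimation}
Nuclear norm penalization gives the rate $\sqrt{pr/m}$ in linear and generalized trace regression with independent measurement matrices \cite{nw,fan}. Agarwal, Negahban and Wainwright \cite{anw} show that gradient methods converge geometrically up to statistical precision. Our proof of Theorem \ref{thm:main} follows this framework and uses Mendelson's small-ball method \cite{mendelson}. The new parts are the noise and curvature bounds for dependent triplets, which hold even when $n\ll pr$.

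\paragraph*{Logistic Regression with a Strong Signal}
For independent Gaussian covariates, Hsu and Mazumdar \cite{hsu} determine how the sample complexity depends on the signal strength. Our second rate has the same form as theirs. Matsumoto and Mazumdar \cite{matsumoto} attain it efficiently for sparse vectors, and Chen and Mazumdar \cite{chenm} study estimation of the norm. Chen et al.\ \cite{chen} treat low-rank tensors with unit signal or noiseless signs. These works use independent, rotationally invariant designs, whereas our measurement matrices are dependent and have rank at most two. We borrow two ideas from this area. One is to treat the radial direction separately and to obtain curvature from a two-dimensional margin condition, as in Chardon, Lerasle and Mourtada \cite{chardon}. The other is to fix the scale by a linear constraint built from the responses, as in Plan and Vershynin \cite{plan}.

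\section{Problem Set-Up}\label{sec:setup}
Let $n\ge3$ and $p\ge2$. The features $x_1,\dots,x_n\in\R^p$ are i.i.d.\ with unknown mean $\mu$ and unknown invertible covariance $\Sigma$. Let $\oS$ be the set of ordered triplets of distinct indices. Each triplet enters the query set $S$ independently with probability $s$, which may depend on $n$. We put $m=s|\oS|$ and assume $m\ge1$. Given the features and $S$, the responses are independent with law \eqref{eq:model}.

Let $M_t=(x_i-x_j)(x_i-x_j)^\top-(x_i-x_k)(x_i-x_k)^\top$. For symmetric $H$,
\begin{equation}\label{eq:affine}
\ip{M_t}{H}=x_j^\top Hx_j-x_k^\top Hx_k-2x_i^\top H(x_j-x_k).
\end{equation}
The log-odds of triplet $t$ are $z_t=\ip{M_t}{\Ks}$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\nuc\cdot$ for the nuclear norm. Errors are measured in $\|H\|_\Sigma=\fro{\Sigma^{1/2}H\Sigma^{1/2}}$. Throughout, $\ell=\log n$.

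Our assumptions concern the standardized vector $x=\Sigma^{-1/2}(x_1-\mu)$ and a constant $\nu\ge1$. The second is needed only for strong signals.

\begin{assumption}\label{as:sg}
$\|\ip{v}{x}\|_{\psi_2}\le\nu$ for every unit vector $v$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$x=x^\circ+g/\nu$ with $g\sim\mathcal N(0,I)$ independent of $x^\circ$, and $\Var(x^\top Hx)\le\nu^2\fro H^2$ for all symmetric $H$.
\end{assumption}

Gaussian features satisfy both. The assumptions of \cite{olson} imply Assumption \ref{as:sg} and make $\|\cdot\|_\Sigma$ equivalent to the Frobenius norm (Appendix \ref{sec:prelim}). Constants $c,C$, and those hidden by $\lesssim$, depend only on $\nu$ unless stated otherwise.

\section{Algorithm}\label{sec:alg}
Both algorithms use the sample covariance $\hS$ of the features and the convex loss
\[
L(K)=\frac1m\sum_{t\in S}\log\big(1+e^{-y_t\ip{M_t}{K}}\big).
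\]

\subsection{Gradient Descent with a Trace Penalty}
Algorithm \ref{alg:gd} runs projected gradient descent on $F(K)=L(K)+\lambda\ip{\hS}{K}$ over the positive semidefinite cone, in whitened coordinates. The projection $\Pi_+$ sets negative eigenvalues to zero. No initialization step is needed.

\begin{algorithm}[!ht]
\caption{Penalized gradient descent}\label{alg:gd}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} features, triplets, responses, penalty $\lambda$, time $T$.
\State Form $\widetilde M_t$ and $\widetilde L$ from the whitened features $\hS^{-1/2}x_i$.
\State $\widetilde K_0\gets0$ and $\eta\gets\big(1+\frac1{4m}\sum_{t\in S}\fro{\widetilde M_t}^2\big)^{-1}$.
\For{$w=0,\dots,T-1$}
\State $\widetilde K_{w+1}\gets\Pi_+\big(\widetilde K_w-\eta\nabla\widetilde L(\widetilde K_w)-\eta\lambda I\big)$
\EndFor
\State Return $K_T=\hS^{-1/2}\widetilde K_T\hS^{-1/2}$.
\end{algorithmic}
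\end{algorithm}

\subsection{Adapting to a Strong Signal}
When $\Ks$ is large, the loss is nearly flat along the ray through $\Ks$, and a trace penalty pulls the estimate far down that ray. We therefore use a penalty that is constant on rays:
\[
G=\frac1m\sum_{t\in S}y_tM_t,\qquad
F_b(K)=L(K)+\lambda_b\frac{\ip{\hS}{K}}{\ip GK},\qquad \lambda_b=\Lambda^3\sqrt{\frac{pb}{m}} .
\]
Here $\Lambda$ is a power of $\log n$ and $b$ is a guess of the signal strength. Algorithm \ref{alg:strong} doubles $b$ until the loss stops falling like $1/b$. On each slice $\ip GK=\gamma$ the objective is smooth and convex, so the algorithm solves at most $2m^3$ convex problems.

\begin{algorithm}[!ht]
\caption{Scale-invariant penalization}\label{alg:strong}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} features, triplets, responses, parameter $\Lambda$.
\For{$b=1,2,4,\dots$ with $b\le m$}
\State For each multiple $\gamma$ of $m^{-2}$ in $(0,b]$, minimize $F_b$ over $\{K\succeq0:\ip GK=\gamma\}$ to additive accuracy $1/(2m)$.
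\State Let $\hK_b$ be the solution with the smallest value of $F_b$.
\State Accept $b$ if $L(\hK_b)\le\Lambda^2/b$. Otherwise leave the loop.
\EndFor
\State Return $\hK=\hK_{\hat b}$, where $\hat b$ is the last accepted value.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}
Our first theorem strengthens \cite[Theorem 1]{olson}.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{as:sg} holds and $\E|z_t|\le B$. For $\delta\in[n^{-10},1/2]$ put
\[
q=p+\log(1/\delta),\qquad
\varepsilon=\sqrt{\frac qm}\,\Big(1+\sqrt{\frac{q\ell}{n}}+\sqrt{\frac{q\ell^2}{m}}\Big).
\]
There are constants $C_1=C_1(\nu)$ and $c,C$ depending only on $(\nu,B)$ with the following property. If $n\ge Cq$ and $r\varepsilon^2\le c$, then with probability at least $1-\delta$, Algorithm \ref{alg:gd} with $\lambda=C_1\varepsilon$ satisfies
\[
\|K_T-\Ks\|_\Sigma\le C\big(e^{-c\eta T}+\sqrt r\,\varepsilon\big)\qquad\text{for all }T .
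\]
If also $n\ge q\ell$ and $m\ge q\ell^2$, then $\sqrt r\,\varepsilon\le3\sqrt{r(p+\log(1/\delta))/m}$.
\end{thm}

With probability $1-\delta-O(n^{-10})$ we also have $1/\eta\lesssim(p+\ell)^2$, and $1/\eta=O(1)$ when $p$ and $s$ are fixed. In the setting of \cite{olson} the theorem therefore gives
\[
\|K_T-\Ks\|\le C\big(e^{-cT}+n^{-3/2}\sqrt{\log(1/\delta)}\big).
\]
The term written $e^{-T}$ in \cite{olson} is likewise $e^{-cT}$ in their proof.

The proof, in Appendix \ref{pf:main}, has two ingredients. To bound the gradient at $\Ks$, we compare it with a quadratic form in the features whose coefficient matrix has trace zero. To bound the curvature from below, we apply a small-ball estimate for affine functions twice in \eqref{eq:affine}. Affine functions have $p+1$ parameters, so order $p$ individuals suffice at every rank.

Our second theorem lets the signal grow.

\begin{thm}\label{thm:strong}
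Suppose that Assumptions \ref{as:sg} and \ref{as:smooth} hold and $\beta:=\|\Ks\|_\Sigma\ge1$. Let $\Lambda=\ell^{C_0}$ for a sufficiently large $C_0=C_0(\nu)$. Suppose that
\[
n\ge\Lambda pr,\qquad m\ge\Lambda^{10}pr,\qquad \min\{\beta,\ m/(pr)\}\le n .
\]
Then with probability $1-O(n^{-10})$, Algorithm \ref{alg:strong} runs in polynomial time and
\[
\Big\|\frac{\hK}{\|\hK\|_\Sigma}-\frac{\Ks}{\|\Ks\|_\Sigma}\Big\|_\Sigma\le\Lambda^{18}\Big(\sqrt{\frac{pr}{\beta m}}+\frac{pr}{m}\Big).
\]
If $m\ge\Lambda^{13}\beta pr$, then on the same event $\|\hK-\Ks\|_\Sigma\le\Lambda^5\sqrt{\beta^3pr/m}$.
\end{thm}

The normalized metric is the natural target for fairness, because rescaling the metric only rescales the Lipschitz constant in the definition. The third condition allows every $\beta\le n$, and it allows arbitrarily large $\beta$ when $m\le npr$.

Assumption \ref{as:sg} alone would not suffice here. Take features uniform on $\{-1,1\}^2$, and the two matrices $\beta\,\mathrm{diag}(2,1)/\sqrt5$ and $\beta\,\mathrm{diag}(3,1)/\sqrt{10}$. On each triplet their log-odds either both vanish, or have the same sign and magnitude above $\beta$. The two data distributions are thus within total variation distance $me^{-\beta}$.

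The proof, in Appendix \ref{pf:strong}, relies on near ties, which are roughly a $1/\beta$ fraction of the queries. Reducing to disjoint triplets would leave only about $n/\beta$ of them. Lemma \ref{lem:uniform} instead symmetrizes over individuals and represents each individual by one random near tie, so the required $n$ is not multiplied by $\beta$.

Finally, we show that these rates cannot be improved. Let $\mathcal K(r,\beta)$ be the set of positive semidefinite matrices with rank at most $r$ and Frobenius norm $\beta$.

\begin{thm}\label{thm:lower}
Let $x_i\sim\mathcal N(0,I)$, $1\le r\le p$ and $\beta\ge1$. There is an absolute $c>0$ such that, for every estimator $\hK$, each statement below holds with probability at least $1/4$ for some $\Ks$ in the indicated class.
\begin{enumerate}
\item[(a)] In $\mathcal K(r,1)$: $\fro{\hK-\Ks}\ge c\min\{1,\sqrt{pr/m}\}$. For $r=1$ this also holds in operator norm.
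\item[(b)] In $\mathcal K(r,\beta)$: $\displaystyle\fro{\hK-\Ks/\beta}\ge c\min\Big\{1,\ \frac{\sqrt{pr/(\beta m)}+pr/m}{\log^3(em)}\Big\}$.
\item[(c)] In $\mathcal K(1,1)$, if $n\le p/2$: $\|\hK-\Ks\|\ge c$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{pf:lower}. For bounded rank, part (a) shows that Theorem \ref{thm:main} is also optimal in the operator norm used in \cite{olson}.

\section{Discussion}\label{sec:discussion}
Learning a rank-$r$ fairness metric takes about $pr$ queries, and reusing a small pool of individuals costs nothing in the rate. Our guarantees concern the two algorithms above. We make no new claim about the factored algorithm of \cite{olson}, which avoids a $p\times p$ eigendecomposition at each step.

Three questions remain. For growing rank, the optimal operator norm rate lies between $\sqrt{p/m}$ and $\sqrt{pr/m}$, and we do not determine it. Theorem \ref{thm:strong} omits the case where both $\beta>n$ and $m>npr$, and it uses about $pr$ individuals where about $p$ might suffice. Finally, we do not claim that its logarithmic factors, its running time or its bound on the unnormalized error are optimal.

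\begin{thebibliography}{99}\small
\bibitem{anw} A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.}, 2012.
\bibitem{chardon} H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. Preprint, 2024.
\bibitem{chen} J. Chen, L. Ding, D. Xia, M. Yuan. Low-rank tensor estimation from nonlinear observations: a unified framework. arXiv:2510.16965.
\bibitem{chenm} J. Chen, A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
\bibitem{chi} Y. Chi, H. Fu. Subspace learning from bits. arXiv:1407.6288.
\bibitem{dwork} C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. \emph{ITCS}, 2012.
\bibitem{fan} J. Fan, W. Gong, Z. Zhu. Generalized high-dimensional trace regression via nuclear norm regularization. arXiv:1710.08083.
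\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{hsu} D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}, 2024.
\bibitem{ilvento} C. Ilvento. Metric learning for individual fairness. \emph{FORC}, 2020.
\bibitem{jain} L. Jain, B. Mason, R. Nowak. Learning low-dimensional metrics. arXiv:1709.06171.
\bibitem{klein} T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 2005.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{matsumoto} N. Matsumoto, A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.
\bibitem{mendelson} S. Mendelson. Learning without concentration. \emph{J. ACM}, 2015.
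\bibitem{mukherjee} D. Mukherjee, M. Yurochkin, M. Banerjee, Y. Sun. Two simple ways to learn individual fairness metrics from data. \emph{ICML}, 2020.
\bibitem{nw} S. Negahban, M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.}, 2011.
\bibitem{olson} C. Olson, L. Zhang, Z. Deng, P. Sur. Operationalizing individual fairness via gradient descent and Bradley--Terry models. arXiv:2605.23145.
\bibitem{pajor} A. Pajor. Metric entropy of the Grassmann manifold. In \emph{Convex Geometric Analysis}, MSRI Publ.\ 34, 1998.
\bibitem{plan} Y. Plan, R. Vershynin. One-bit compressed sensing by linear programming. \emph{Comm. Pure Appl. Math.}, 2013.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Organization of the Appendices}
Appendix \ref{sec:proofs} derives the theorems from the key lemmas of Appendix \ref{sec:key}. Appendix \ref{sec:tech} states the standard tools (T1)--(T6) and proves the technical lemmas.

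\section{Proofs of Main Theorems}\label{sec:proofs}
\subsection{Distributional Assumptions and Conventions}\label{sec:prelim}
Assumption 1 of \cite{olson} bounds $\|\Sigma\|$ and the subgaussian norm of $x_i$. It also requires $\E|\ip{M_t}{H}|\ge c\fro H$ for symmetric $H$ of rank $r$. Letting $H\to vv^\top$ and using $\E|\ip{M_t}{vv^\top}|\le4v^\top\Sigma v$ gives $\Sigma\succeq(c/4)I$. Hence Assumption \ref{as:sg} holds. Moreover $\E|z_t|\le4\Tr(\Sigma\Ks)$, which is a constant in their setting.

Both algorithms are equivariant under invertible affine maps of the features. We therefore assume from now on that $\mu=0$ and $\Sigma=I$. Let $X$ be the matrix with rows $x_i^\top$.

Let $\kl(z,z')$ be the Kullback--Leibler divergence between Bernoulli laws with means $\sigma(z)$ and $\sigma(z')$. We have $e^{-|z|}/4\le\sigma'(z)\le\min\{1/4,e^{-|z|}\}$, and so
\begin{equation}\label{eq:kl}
\kl(z,z+v)=v^2\int_0^1(1-\theta)\sigma'(z+\theta v)\,d\theta\ \ge\ \frac{e^{-|z|}}{12}\min\{|v|,v^2\}.
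\end{equation}
The curvature of the loss is measured by
\[
\mathcal B(\Delta):=L(\Ks+\Delta)-L(\Ks)-\ip{\nabla L(\Ks)}{\Delta}=\frac1m\sum_{t\in S}\kl\big(z_t,z_t+\ip{M_t}{\Delta}\big)\ge0 .
\]
Also $\nabla L(\Ks)=\frac1m\sum_{t\in S}\xi_tM_t$, where $\xi_t=\sigma(z_t)-\mathbf 1\{y_t=1\}$. Given $(X,S)$, the $\xi_t$ are independent and centered, with $|\xi_t|\le1$ and variance at most $e^{-|z_t|}$.

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Constants here may depend on $B$. We work on the event of Lemma \ref{lem:bounded}.

\paragraph{Growth of the objective.} Let $K\succeq0$ and $\Delta=K-\Ks$. The eigenvalues of $\nabla L(\Ks)+\lambda\hS$ lie in $[\lambda/4,9\lambda/4]$, so Lemma \ref{lem:cone} gives
\[
F(K)-F(\Ks)\ge\mathcal B(\Delta)+\tfrac14\lambda\nuc\Delta-\tfrac52\lambda\sqrt r\fro\Delta .
\]
If $\varepsilon\nuc\Delta\le c_1\fro\Delta$, Lemma \ref{lem:bounded} bounds the first term from below. Otherwise the second term is at least $C_1c_1\fro\Delta/4$. In both cases, for a constant $c_2>0$,
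\begin{equation}\label{eq:growth}
F(K)-F(\Ks)\ge c_2\min\{\fro\Delta,\fro\Delta^2\}-\tfrac52\lambda\sqrt r\fro\Delta .
\end{equation}
Since $r\varepsilon^2\le c$, we may assume $\frac52\lambda\sqrt r\le c_2/2$.

\paragraph{Convergence.} Let $K_w$ be the iterates in the original coordinates, and let $\Delta_w=K_w-\Ks$. The function $F$ is convex and $(1/\eta)$-smooth in the norm $\|\cdot\|_{\hS}$, which is at most $2\fro\cdot$. Each step minimizes the corresponding quadratic upper bound over the cone. Therefore
\begin{equation}\label{eq:descent}
F(K_{w+1})\le F(K)+\frac2\eta\fro{K-K_w}^2\qquad\text{for all }K\succeq0 .
\end{equation}
Taking $K=K_w$ shows that $F(K_w)\le F(0)\le2$. As $F(\Ks)\ge0$, \eqref{eq:growth} gives $\fro{\Delta_w}\le\max\{1,4/c_2\}$. On this ball, \eqref{eq:growth} and the AM--GM inequality give
\[
f_w:=F(K_w)-F(\Ks)+A\ \ge\ c_3\fro{\Delta_w}^2,
\]
where $A=Cr\lambda^2$ and $c_3\in(0,1]$. Apply \eqref{eq:descent} with $K=(1-\theta)K_w+\theta\Ks$ and $\theta=c_3\eta/4$. By convexity,
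\[
f_{w+1}\le(1-\theta)f_w+\theta A+\frac{2\theta^2}{c_3\eta}f_w=(1-\theta/2)f_w+\theta A .
\]
Thus $f_T\le e^{-\theta T/2}(2+A)+2A$, which proves the theorem.

For the remark on the step size, note that $\fro{\widetilde M_t}\lesssim\sum_{i\in t}\|x_i\|^2$ and $|S|\le2m$. Hence $1/\eta\lesssim1+\min\{\max_i\|x_i\|^4,\ (sn)^{-1}\sum_i\|x_i\|^4\}$, and subgaussianity gives both claims. \qed

\subsection{Proof of Theorem \ref{thm:strong}}\label{pf:strong}
We use the notation
\begin{equation}\label{eq:notation}
U=\frac{\Ks}\beta,\quad \zeta_t=\ip{M_t}{U},\quad \gs=\ip GU,\quad D=\frac{pr}{m},\quad h_0=\max\Big\{\frac1n,\Lambda D\Big\},
\end{equation}
and work on the event of Lemma \ref{lem:strong}, whose parts we call (a)--(d). The constants below do not depend on $C_0$. Since $\ell\ge\log3>1$, we may assume that $\Lambda$ exceeds any of them. Put
\[
\beta'=\min\{\beta,1/D\},\qquad \omega_b=\lambda_b\sqrt r=\Lambda^3\sqrt{Db},\qquad b_1=\frac1{\Lambda^{10}D}\in[1,m].
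\]
Then $\beta'\le\min\{n,m\}$ and $h_0\le\Lambda/\beta'$. Also $\omega_b\le\Lambda^{-2}$ for $b\le b_1$.

\paragraph{Step 1: the basic inequality.} Fix $b$ and write
\[
\hK_b=a(U+H),\qquad a=\ip{G}{\hK_b}/\gs\in(0,b/\gs],\qquad\text{so that }\ip GH=0 .
\]
Let $\rho=\fro H$ and $\bar\rho=\min\{\rho,1\}$. The normalized error of $\hK_b$ is at most $2\bar\rho$.

We compare $\hK_b$ with $a_0U$, where $a_0=\min\{\beta,b/\gs\}$. Since $\gs a_0\ge c$, some multiple $\theta a_0U$ with $0\le1-\theta\le C/m^2$ lies on a slice used by the algorithm. By convexity and $L(0)\le2$, its loss is at most $L(a_0U)+1/(2m)$. Its penalty equals that of $U$. Hence
\[
L(\hK_b)+\frac{\lambda_b}{\gs}\ip{\hS}{H}\le L_0:=L(a_0U)+\frac1m\le\frac{C\Lambda}{\min\{b,\beta'\}},
\]
where the last inequality is (b). Lemma \ref{lem:cone} gives $\ip{\hS}{H}\ge\frac12\nuc H-\frac52\sqrt r\bar\rho$. It follows that
\begin{equation}\label{eq:basic}
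L(\hK_b)+\frac{\lambda_b}{4\gs}\nuc H\le L_0+\Gamma,\qquad
\Gamma:=\frac{5\omega_b\bar\rho}{2\gs}\,\mathbf 1\{\nuc H\le10\sqrt r\rho\}.
\end{equation}

\paragraph{Step 2: a coarse bound.} We claim that
\begin{equation}\label{eq:coarse}
\nuc H\le10\sqrt r\rho\quad\Longrightarrow\quad\bar\rho\le C\big(L(\hK_b)+h_0\big).
\end{equation}
This is clear if $\bar\rho\le4h_0$. Otherwise apply (d) to $H/\rho$ with $h\in(\bar\rho/4,\bar\rho/2]$. At least $cm\bar\rho$ queries then have $y_t=1$ and $\ip{M_t}{U+H}\le\rho/2-7\rho/8<0$. Each has loss at least $\log2$, which proves \eqref{eq:coarse}.

Consequently $\Gamma\le C\omega_b(L(\hK_b)+h_0)$ always holds. Substituting in \eqref{eq:basic} gives, for $b\le b_1$,
\begin{equation}\label{eq:smallb}
L(\hK_b)\le\frac{C\Lambda}{\min\{b,\beta'\}},\qquad\Gamma\le\frac{C}{\Lambda\min\{b,\beta'\}} .
\end{equation}
Let $C_2\ge1$ be the upper bound on $\gs$ in (a). By \eqref{eq:smallb}, every power of two up to $\min\{b_1,2C_2\beta\}$ is accepted. Therefore
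\begin{equation}\label{eq:bhat}
\hat b\ge\min\{b_1/2,\ C_2\beta\}.
\end{equation}

\paragraph{Step 3: the case $\beta>b_1/\Lambda^3$.} Take $b=\hat b$. By \eqref{eq:bhat}, $\min\{b,\beta'\}\ge1/(2\Lambda^{13}D)$, and so $\omega_b\ge\Lambda^{-7/2}/2$. If $\nuc H\le10\sqrt r\rho$, then \eqref{eq:coarse} and the acceptance rule give $\bar\rho\le C(\Lambda^2/b+h_0)\le C\Lambda^{15}D$. Otherwise $\Gamma=0$, and \eqref{eq:basic} gives $\rho\le CL_0/\omega_b\le C\Lambda^{35/2}D$. In both cases $2\bar\rho\le\Lambda^{18}D$.

\paragraph{Step 4: the case $\beta\le b_1/\Lambda^3$.} This is the case $m\ge\Lambda^{13}\beta pr$. Now $\beta'=\beta$, part (c) applies, and $h=1/\beta$ is allowed in (d). Fix any $b\in[C_2\beta,\Lambda^3\beta]$. Then $a_0U=\Ks$, and \eqref{eq:smallb} gives $\beta\Gamma\le C/\Lambda$. Write
\[
\Delta=\hK_b-\Ks=\alpha\Ks+aH,\qquad\alpha=a/\beta-1,\qquad\chi=|\alpha|+a\rho,\qquad\tau=\sqrt{\beta/m}.
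\]
Note that $\Lambda\tau\le\omega_b\le\Lambda^{-2}$. By (c), $a\le b/\gs$ and $b/\beta\le\Lambda^3$,
\begin{equation}\label{eq:linear}
|\ip{\nabla L(\Ks)}{\Delta}|\le\frac{\Lambda\tau\chi}{\beta}+\frac{\lambda_b}{8\gs}\nuc H .
\end{equation}
Combining this with \eqref{eq:basic} yields
\begin{equation}\label{eq:fine}
\beta\mathcal B(\Delta)+\frac{\beta\lambda_b}{8\gs}\nuc H\le\Lambda\tau\chi+\tau^2+\beta\Gamma .
\end{equation}
We show that $\chi\le C\omega_b$. We may assume $\chi>0$.

Suppose first that $a\nuc H>10\sqrt r\chi$. Then $\Gamma=0$, and the left side of \eqref{eq:fine} is at least $\beta\omega_b\chi/b\ge\Lambda^{3/2}\tau\chi$. Hence $\chi\le\tau\le\omega_b$.

Suppose instead that $a\nuc H\le10\sqrt r\chi$. Choose the sign so that $\pm\alpha\le0$, and apply (d) to $\pm aH/\chi$ with $h=1/\beta$. At least $cm/\beta$ queries have $z_t\in[1/2,1]$ and
\[
\pm\ip{M_t}{\Delta}\le-|\alpha|/2+\chi/8-a\rho\le-3\chi/8 .
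\]
By \eqref{eq:kl} and \eqref{eq:fine}, $c\min\{\chi,\chi^2\}\le\omega_b\chi+\omega_b^2+\beta\Gamma$. Since $\beta\Gamma\le C/\Lambda$, this forces $\chi\le1/2$. Then $a\ge\beta/2$, so $\beta\Gamma\le C\omega_b\beta\rho\le C\omega_b\chi$. The same inequality now gives $\chi\le C\omega_b$.

It remains to locate $\hat b$. Part (d) with $H=0$ and $h=1/\beta$ shows that $L(\Ks)\ge c/\beta$. By \eqref{eq:fine} and $\chi\le1/2$, the right side of \eqref{eq:linear} is at most $C/(\Lambda\beta)$. By convexity, $L(\hK_b)\ge c/(2\beta)$. So the power of two in $(\Lambda^3\beta/2,\Lambda^3\beta]$ cannot be accepted. With \eqref{eq:bhat}, this gives $\hat b\in[C_2\beta,\Lambda^3\beta]$.

The output therefore satisfies $\chi\le C\Lambda^{9/2}\sqrt{D\beta}$ and $a\ge\beta/2$. We conclude that
\[
2\bar\rho\le4\chi/\beta\le\Lambda^5\sqrt{D/\beta},\qquad\fro\Delta\le\beta\chi\le\Lambda^5\sqrt{\beta^3D}.
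\]

\paragraph{Running time.} On the event $\max_i\|x_i\|^2\lesssim p+\ell$, each inner problem has a smoothness constant polynomial in $n$. Comparison with the feasible point $\gamma U/\gs$ bounds the trace of its minimizers by a polynomial in $n$. Projected gradient descent therefore reaches accuracy $1/(2m)$ in polynomially many steps. Each projection has the form $\Pi_+(\,\cdot+\theta G)$, with the scalar $\theta$ found by bisection. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
Let $r'=\min\{r,\lfloor p/2\rfloor\}$ and $d=r'(p-r')\ge pr/6$. Consider the matrices $P/\sqrt{r'}\in\mathcal K(r,1)$, where $P$ is an orthogonal projection of rank $r'$. For $0<\rho\le1$, their Frobenius covering number at radius $\rho$ lies between $(c/\rho)^d$ and $(C/\rho)^d$ \cite[Proposition 8]{pajor}. By the pigeonhole principle, some ball of radius $\rho$, centered at one such matrix $U_0$, contains at least $16^d$ of them at mutual distance at least $c'\rho$. Call this set $\mathcal U$.

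Take $\Ks=\beta U$ with $U$ uniform on $\mathcal U$. Write $\zeta=\ip{M_t}{U}$ and $Y=\ip{M_t}{U_0-U}$. Using the law of the data under $bU_0$ as a reference, for any $b>0$, the mutual information between $U$ and the data is at most
\[
\mathcal I=m\max_{U\in\mathcal U}\E\,\kl(\beta\zeta,\,b\zeta+bY).
\]
If $\mathcal I\le d\log2$, Fano's inequality shows that any estimator of $U$ errs by $c'\rho/2$ with probability at least $1/2$. By \eqref{eq:affine}, $\E Y^2\le12\rho^2$. Gaussian hypercontractivity then gives $\|Y\|_{L^u}\le Cu\rho$.

\emph{(a)} With $b=\beta=1$, \eqref{eq:kl} gives $\mathcal I\le m\E Y^2/8$. Take $\rho=c\min\{1,\sqrt{pr/m}\}$. For $r=1$ the differences have rank at most two, so $\mathcal U$ is also separated in operator norm.

\emph{(b)} Take $b=\min\{\beta,1/\rho\}$ and use the identity
\[
\kl(\beta\zeta,b\zeta+bY)=\kl(b\zeta,b\zeta+bY)+\kl(\beta\zeta,b\zeta)+\big(\sigma(b\zeta)-\sigma(\beta\zeta)\big)bY .
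\]
The first term is at most $b^2Y^2\int_0^1e^{-b|\zeta+\theta Y|}d\theta$. The other two vanish if $b=\beta$. Otherwise $b\rho=1$, and their sum is at most $(1+b|Y|)e^{-b|\zeta|}$, because
\[
\kl(\beta\zeta,b\zeta)=\int_{b|\zeta|}^{\beta|\zeta|}\big(\sigma(\beta|\zeta|)-\sigma(z)\big)dz\le e^{-b|\zeta|}.
\]
Convex combinations of $U$ and $U_0$ have Frobenius norm in $[1/\sqrt2,1]$. Lemma \ref{lem:anti} and H\"older's inequality with exponent $2\log(eb)$ therefore give
\[
\E\big[|Y|^je^{-b|\zeta+\theta Y|}\big]\le C\rho^j\log^3(eb)/b,\qquad j=0,1,2 .
\]
Hence $\mathcal I\le Cmb\rho^2\log^3(eb)=Cm\min\{\beta\rho^2,\rho\}\log^3(eb)$.

Put $D'=c''pr/(m\log^3(em))$ and $\rho=\min\{1,\max\{\sqrt{D'/\beta},D'\}\}$. Then $\min\{\beta\rho^2,\rho\}\le D'$, and $b\le1/\rho$ gives $\log(eb)\le C\log(e/c'')\log(em)$. For small $c''$ we obtain $\mathcal I\le d\log2$.

\emph{(c)} Let $\Ks=vv^\top$ with $v$ uniform on the sphere. Given $X$, choose a subspace of dimension $\lfloor p/2\rfloor$ containing all the $x_i$. Split $v=v_1+v_2$ along this subspace and its orthogonal complement. The vector $v'=v_1-v_2$ is also uniform and gives the same law of the responses. Moreover $\|vv^\top-v'v'^\top\|=2\|v_1\|\|v_2\|$, which exceeds an absolute constant $2c$ with probability at least $1/2$. No estimate is within distance less than $c$ of both matrices on that event. \qed

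\section{Key Lemmas}\label{sec:key}
\begin{lem}\label{lem:bounded}
Under the conditions of Theorem \ref{thm:main}, there are $c,c_1>0$ depending on $(\nu,B)$ such that the following hold with probability at least $1-\delta$. First, $|S|\le2m$, $\frac12I\preceq\hS\preceq2I$ and $\|\nabla L(\Ks)\|\le\lambda/4$. Second, every symmetric $\Delta$ with $\varepsilon\nuc\Delta\le c_1\fro\Delta$ satisfies $\mathcal B(\Delta)\ge c\min\{\fro\Delta,\fro\Delta^2\}$.
\end{lem}
\begin{proof}
We use six events, each failing with probability at most $\delta/8$. Both $m$ and $n$ exceed a large multiple of $q$. So the bound on $|S|$ follows from Chernoff's inequality, and the bound on $\hS$ from (T6) and subgaussianity of the sample mean. Let $u=\log(8/\delta)$. Lemma \ref{lem:rad} gives $\big\|\|R\|\big\|_{L^u}\le C(\nu)m\varepsilon$. By (T1), applied given $X$, the $L^u$ norm of $\|\nabla L(\Ks)\|$ is at most $4C(\nu)\varepsilon$. Markov's inequality gives the gradient bound and fixes $C_1$.

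We turn to the curvature. By the Paley--Zygmund inequality there is $c_0>0$ with $\Pr[|\ip v{x_1}-\theta|\ge\|v\|/2]\ge2c_0$ for all $v\in\R^p$ and $\theta\in\R$. These sets are unions of two half-spaces, so they have VC dimension $O(p)$. Since $n\ge Cq$, the VC inequality gives
\begin{equation}\label{eq:sb}
\#\{i:|\ip v{x_i}-\theta|\ge\|v\|/2\}\ge c_0n\qquad\text{for all }v,\theta .
\end{equation}
Let $H$ be any symmetric matrix with $\fro H=1$ and rows $H_1,\dots,H_p$. Fix $k$ and set
\[
Y_j=\sum_{a=1}^p\|H_a\|^2\,\mathbf 1\{|\ip{H_a}{x_j-x_k}|\ge\|H_a\|/2\}\in[0,1].
\]
By \eqref{eq:sb}, the average of $Y_j$ over $j$ is at least $c_0$. So at least $c_0n/2$ indices $j$ have $Y_j\ge c_0/2$, and hence $\|H(x_j-x_k)\|^2\ge c_0/8$. For each such pair $(j,k)$, the expression \eqref{eq:affine} is affine in $x_i$. By \eqref{eq:sb} again, its magnitude is at least $\sqrt{c_0/8}$ for at least $c_0n$ indices $i$. After we discard at most $3n^2$ triplets with a repeated index, a fraction $c_0^2/4$ of $\oS$ remains.

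Let $B'=16B/c_0^2$. By Markov's inequality and (T5), at most a fraction $c_0^2/8$ of $\oS$ has $|z_t|>B'$, except with probability $e^{-cn}$. Define
\[
V(H)=\frac1m\sum_{t\in S}\mathbf 1\{|z_t|\le B'\}\min\{1,|\ip{M_t}{H}|\}.
\]
On the events above, $\E[V(H)\mid X]\ge c_4>0$ for all $H$ with $\fro H=1$. By (T1) and Lemma \ref{lem:rad},
\[
\Big\|\sup_{\nuc H\le c_1/\varepsilon}\big|V(H)-\E[V(H)\mid X]\big|\Big\|_{L^u}\le\frac{4c_1}{m\varepsilon}\big\|\|R\|\big\|_{L^u}\le Cc_1 .
\]
For small $c_1$, Markov's inequality bounds the supremum by $c_4/2$. Thus $V(H)\ge c_4/2$ for $H=\Delta/\fro\Delta$. As $|S|\le2m$, at least $c_4m/4$ queries have $|z_t|\le B'$ and $|\ip{M_t}{H}|\ge c_4/8$. Now apply \eqref{eq:kl}.
\end{proof}

For the remaining lemmas, write $Y\prec y$ if $\|Y\|_{L^u}\le C(u\ell)^Cy$ for all $u\ge1$. This relation is preserved by sums, products, square roots, and maxima of polynomially many variables in $n$. It implies $|Y|\le\ell^{C'}y$ with probability at least $1-n^{-20}$. We use the notation \eqref{eq:notation}.

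\begin{lem}\label{lem:strong}
Under the conditions of Theorem \ref{thm:strong}, the following hold with probability $1-O(n^{-10})$.
\begin{enumerate}
\item[(a)] $|S|\le2m$, $\frac12I\preceq\hS\preceq2I$ and $c\le\gs\le C_2$.
\item[(b)] $L(aU)\le\Lambda(1/a+1/n+1/m)$ for all $0<a\le\beta$.
\item[(c)] If $\beta\le\min\{n,m/p\}$, then $\|\nabla L(\Ks)\|\le\Lambda\sqrt{p/(\beta m)}$ and $|\ip{\nabla L(\Ks)}{\Ks}|\le\Lambda/\sqrt{\beta m}$.
\item[(d)] Let $h\in[h_0,1]$ be of the form $2^j/\beta$ with $j\in\mathbb Z$. For every symmetric $H$ with $\fro H\le1$, $\nuc H\le10\sqrt r$ and $\ip GH=0$, at least $cmh$ triplets $t\in S$ satisfy
\[
y_t=1,\qquad h/2\le\zeta_t\le h,\qquad\ip{M_t}{H}\le1/8-\fro H .
\]
\end{enumerate}
\end{lem}
\begin{proof}
\emph{(a)} The bounds on $|S|$ and $\hS$ are proved as in Lemma \ref{lem:bounded}. Let $\overline G=\E G$. By (T1) and Lemma \ref{lem:rad}, $\|G-\E[G\mid X]\|\prec\sqrt{p/m}$. The matrix $\E[G\mid X]$ is the average of $\tanh(z_t/2)M_t$ over $\oS$, and $v^\top M_tv$ is subexponential for unit $v$. So (T5), Bernstein's inequality and a net of the sphere give $\|\E[G\mid X]-\overline G\|\prec\sqrt{p/n}$. With the required probability,
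\begin{equation}\label{eq:G}
\sqrt r\,\|G-\overline G\|\le\ell^C\Lambda^{-1/2},
\end{equation}
which is smaller than any given constant for large $C_0$. Since $\nuc U\le\sqrt r$, the bounds on $\gs$ follow from Lemma \ref{lem:margin}.

\emph{(b)} For $a\le\beta$ we have $\log(1+e^{-ay_t\zeta_t})\le(y_tz_t)_-+e^{-a|\zeta_t|}$. Given $(X,S)$, the variables $(y_tz_t)_-$ are independent, and their $j$th moments are at most
\begin{equation}\label{eq:moments}
|z_t|^je^{-|z_t|}\le j!\,2^je^{-|z_t|/2}.
\end{equation}
Bernstein's inequality and Lemma \ref{lem:degree} with $h=\max\{2/\beta,1/n\}$ give $\sum_{t\in S}(y_tz_t)_-\prec m/\beta+m/n+1$. To bound $\sum_{t\in S}e^{-a|\zeta_t|}$ for all $a\ge1$, apply Lemma \ref{lem:degree} at the $O(\ell)$ powers of two $h\in[1/n,2]$ and use monotonicity in $a$. For $a<1$, use $|S|\le2m$.

\emph{(c)} Apply (T2) given $(X,S)$, and then Lemma \ref{lem:degree} with $h=1/\beta$. This gives
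\[
\Big\|\sum_{t\in S}\xi_tM_t\Big\|\prec\sqrt{p(m/\beta+p)}+p\lesssim\sqrt{pm/\beta}.
\]
The centered variables $\xi_tz_t$ obey the moment bound \eqref{eq:moments} for $j\ge2$. Bernstein's inequality and Lemma \ref{lem:degree} with $h=2/\beta$ give $|\sum_{t\in S}\xi_tz_t|\prec\sqrt{m/\beta}$.

\emph{(d)} By \eqref{eq:G}, each admissible $H$ has $|\ip{\overline G}{H}|\le c_5$, where $c_5$ is the constant in Lemma \ref{lem:margin}. Take $\theta=\fro H-1/8$ in Lemma \ref{lem:uniform}. Then $V(\theta,H)$ is at most the number of triplets that we wish to count. The event in Lemma \ref{lem:margin} makes $\phi(\ip{M_t}{H}+\theta)\ge1/16$, and on it $y_t=1$ has conditional probability at least $1/2$. So $\E V(\theta,H)\ge cmh$ for every fixed $H$ covered by that lemma. By Lemma \ref{lem:uniform}, the deviation of $V$ from its mean is uniformly at most $\ell^C\Lambda^{-1/2}mh\le cmh/2$. A union bound over the $O(\ell)$ values of $h$ finishes the proof.
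\end{proof}

\begin{lem}\label{lem:uniform}
Let Assumptions \ref{as:sg} and \ref{as:smooth} hold. Let $h\in[1/n,1]$ and $N=mh$, and suppose $N':=\min\{n,N\}\ge p$. Fix disjoint sets $I_1,I_2,I_3$ of $\lfloor n/3\rfloor$ individuals. With $\phi(z)=\min\{1,z_-\}$, define
\[
\mathcal E=\{t\in S\cap(I_1\times I_2\times I_3):y_t=1,\ h/2\le\zeta_t\le h\},\qquad
V(\theta,H)=\sum_{t\in\mathcal E}\phi(\ip{M_t}{H}+\theta).
\]
Then $\sup|V-\E V|\prec N\sqrt{pr/N'}$, where the supremum is over $|\theta|\le1$ and $\nuc H\le10\sqrt r$.
\end{lem}
\begin{proof}
Generate $S$ and the responses from independent auxiliary variables attached to the triplets. For $a=1,2,3$, let $\E_a$ integrate out the features in $I_a$ and all the auxiliary variables. Then
\[
V-\E V=(V-\E_1V)+\E_1(V-\E_2V)+\E_1\E_2(V-\E_3V).
\]
By Jensen's inequality it suffices to bound $\sup|V-\E_aV|$ for each $a$.

For $i\in I_a$, let $\mathcal E_i$ be the set of triplets in $\mathcal E$ that contain $i$, and let $n_i=|\mathcal E_i|$. These sets partition $\mathcal E$. Given the features outside $I_a$, their contributions to $V$ are independent. By symmetrization it suffices to bound, for independent signs $\epsilon_i$,
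\[
\sup\Big|\sum_{i\in I_a}\epsilon_i\sum_{t\in\mathcal E_i}\phi(\ip{M_t}{H}+\theta)\Big| .
\]
For each $i$ with $n_i>0$, draw $t_i$ uniformly from $\mathcal E_i$, independently. The inner sum is the expectation over $t_i$ of $n_i\phi(\ip{M_{t_i}}{H}+\theta)$. Jensen's inequality moves this expectation outside the supremum. The maps $z\mapsto n_i\phi(z/n_i)$ are $1$-Lipschitz and vanish at zero. So contraction bounds each $L^u$ norm by twice that of
\[
\Big|\sum_i\epsilon_in_i\Big|+10\sqrt r\,\Big\|\sum_i\epsilon_in_iM_{t_i}\Big\| .
\]
On $\mathcal E$, the weights $w_t$ of Lemma \ref{lem:degree} are at least $1/e$. That lemma gives $\max_in_i\prec N/N'$ and $\sum_in_i\prec N$, so the first term is $\prec N/\sqrt{N'}$. For the second term, apply (T2) over $(\epsilon_i,t_i)$. The summands have norm at most $\max_in_i\max_t\|M_t\|\prec pN/N'$, and the variance is
\[
\Big\|\sum_in_i\sum_{t\in\mathcal E_i}M_t^2\Big\|\le e\max_in_i\,\Big\|\sum_{t\in S}w_tM_t^2\Big\|\prec\frac{pN^2}{N'} .
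\]
Since $p\le N'$, the second term is $\prec N\sqrt{pr/N'}$.
\end{proof}

\section{Technical Lemmas}\label{sec:tech}
We use the following standard results, for $u\ge1$.
\begin{itemize}
\item[(T1)] \emph{Symmetrization and contraction} \cite[Lemma 6.3, Theorem 4.12]{lt}. For independent processes $Y_i$ and independent signs $\epsilon_i$, the $L^u$ norm of $\sup_f|\sum_i(Y_i(f)-\E Y_i(f))|$ is at most twice that of $\sup_f|\sum_i\epsilon_iY_i(f)|$. Applying $1$-Lipschitz maps that vanish at zero to the $Y_i$ at most doubles the latter norm.
\item[(T2)] \emph{Matrix Bernstein inequality} \cite[Theorem 5.4.1]{vershynin}. For independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le A$, the $L^u$ norm of $\|\sum Y_i\|$ is $\lesssim\|\sum\E Y_i^2\|^{1/2}\sqrt{u+\log d}+A(u+\log d)$.
\item[(T3)] \emph{Talagrand's inequality} \cite{klein}. For independent centered Euclidean vectors with $\|Y_i\|\le A$, the $L^u$ norm of $\|\sum Y_i\|$ is $\lesssim\E\|\sum Y_i\|+\sqrt{uv}+uA$, where $v=\sup_{\|f\|=1}\sum\E\ip f{Y_i}^2$.
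\item[(T4)] \emph{Hanson--Wright inequality} \cite[Theorem 6.2.1]{vershynin}. If $Y$ has independent centered entries with variance one and subgaussian norm at most $\nu$, then $|Y^\top WY-\Tr W|\lesssim\sqrt u\fro W+u\|W\|$ with probability $1-2e^{-u}$.
\item[(T5)] \emph{Hoeffding's representation} \cite[Section 5]{hoeffding}. The average of a kernel over ordered $j$-tuples of distinct individuals is a convex combination of means of $\lfloor n/j\rfloor$ i.i.d.\ copies of the kernel. It therefore inherits their moment and Chernoff bounds.
\item[(T6)] \emph{Singular values} \cite[Theorem 4.6.1]{vershynin}. Let $X_A$ consist of the rows of $X$ in a fixed set $A$. With probability $1-2e^{-u}$, all its singular values are within $C(\sqrt p+\sqrt u)$ of $\sqrt{|A|}$.
\end{itemize}

\begin{lem}\label{lem:cone}
Let $K\succeq0$ have rank at most $r$, let $K+H\succeq0$, and let $0\preceq aI\preceq P\preceq bI$. Then
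\[
\ip PH\ge a\nuc H-(a+b)\sqrt r\min\{\fro H,\fro K\}.
\]
\end{lem}
\begin{proof}
Write $H=H_+-H_-$ for the positive and negative parts. Since $-H\preceq K$, Weyl's inequality shows that $H_-$ has rank at most $r$ and $\Tr H_-\le\Tr K$. Hence $\Tr H_-\le\sqrt r\min\{\fro H,\fro K\}$. Finally, $\ip PH\ge a\Tr H_+-b\Tr H_-=a\nuc H-(a+b)\Tr H_-$.
\end{proof}

\begin{lem}\label{lem:rad}
Let Assumption \ref{as:sg} hold, and let $R=\sum_{t\in S}\epsilon_tM_t$ with independent signs $\epsilon_t$. For $u\ge1$,
\[
\big\|\|R\|\big\|_{L^u}\lesssim\sqrt{m(p+u)}+(p+u)\big(\sqrt{m(\ell+u)/n}+\ell+u\big).
\]
\end{lem}
\begin{proof}
Let $J_t=(e_i-e_j)(e_i-e_j)^\top-(e_i-e_k)(e_i-e_k)^\top\in\R^{n\times n}$ and $W=\sum_{t\in S}\epsilon_tJ_t$. Then $R=X^\top WX$, the matrix $W$ is independent of $X$, and $\Tr W=0$. Apply (T4) to $Xv$ for each $v$ in a $1/4$-net of the sphere of size at most $9^p$. Given $W$, the $L^u$ norm of $\|R\|$ is then
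\[
\lesssim\sqrt{p+u}\,\fro W+(p+u)\|W\| .
\]
Each $J_t$ is supported on the rows and columns in $t$, with $\|J_t\|\le2$ and $\fro{J_t}^2=6$. Each individual lies in $3|\oS|/n$ triplets. Therefore
\[
s\sum_{t\in\oS}J_t^2\preceq\frac{12m}{n}I,\qquad\E\fro W^2=6m,\qquad s\sum_{t\in\oS}\ip{J_t}{A}^2\le\frac{18m}{n}\fro A^2 .
\]
By (T2), the $L^u$ norm of $\|W\|$ is $\lesssim\sqrt{m(\ell+u)/n}+\ell+u$. By (T3), that of $\fro W$ is $\lesssim\sqrt m+\sqrt{um/n}+u$. Substituting these bounds proves the lemma.
\end{proof}

In the next three lemmas, Assumptions \ref{as:sg} and \ref{as:smooth} hold, $U$ is symmetric with $\fro U=1$, and $\zeta_t=\ip{M_t}{U}$. We write $x_i=x_i^\circ+g_i/\nu$, and $v=x_j-x_k$ for a triplet $t=(i,j,k)$.

\begin{lem}\label{lem:anti}
Conditionally on any one of $x_i,x_j,x_k$, for every $h>0$,
\[
\Pr[\|Uv\|\le h]\le Ch\qquad\text{and}\qquad\E e^{-|\zeta_t|/h}\le Ch\log(e+1/h).
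\]
\end{lem}
\begin{proof}
For a fixed vector $v_0$ and a standard Gaussian $g$, a Gaussian integral gives
\[
\Pr[\|U(v_0+g)\|\le h]\le\sqrt e\,\E e^{-\|U(v_0+g)\|^2/(2h^2)}\le\sqrt e\det(I+U^2/h^2)^{-1/2}\le\sqrt e\,h .
\]
At least one of $g_j,g_k$ is independent of the conditioning, so the first claim follows.

If the conditioning is on $x_j$ or $x_k$, condition further on everything except $g_i$. If it is on $x_i$, condition further on everything except $g_j+g_k$, which is independent of $g_j-g_k$. In both cases $v$ is fixed, and $\zeta_t=v^\top U(x_j+x_k-2x_i)$ is Gaussian with standard deviation at least $\|Uv\|/\nu$. The conditional mean of $e^{-|\zeta_t|/h}$ is thus at most $\min\{1,\nu h/\|Uv\|\}$. By the first claim, the expectation of this is at most $\int_0^1\min\{1,Ch/\theta\}\,d\theta\le Ch\log(e+1/h)$.
\end{proof}

\begin{lem}\label{lem:margin}
Let $\Ks=\beta U$ with $\beta\ge1$, and let $\overline G=\E G$. Then $\fro{\overline G}\le C$ and $\ip{\overline G}{U}\ge c$. Moreover, there is $c_5>0$ such that for all $h\in(0,1]$ and all symmetric $H$ with $\fro H\le1$ and $|\ip{\overline G}{H}|\le c_5$,
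\[
\Pr\big[h/2\le\zeta_t\le h,\ \ip{M_t}{H}\le1/16-\fro H\big]\ge ch .
\]
\end{lem}
\begin{proof}
By \eqref{eq:affine},
\begin{equation}\label{eq:second}
\E\ip{M_t}{H}^2=8\fro H^2+2\Var(x_1^\top Hx_1)\le C\fro H^2 .
\end{equation}
Since $\overline G=\E[y_tM_t]$, this gives $\fro{\overline G}\le C$. By Lemma \ref{lem:anti}, $|\zeta_t|\ge c$ with probability at least $1/2$. Hence $\ip{\overline G}{U}=\E[\zeta_t\tanh(\beta\zeta_t/2)]\ge c_6$ for a constant $c_6>0$.

Condition on everything except $g_i$. The pair $(\zeta_t,\ip{M_t}{H})$ is then Gaussian. Its covariance is $4/\nu^2$ times the Gram matrix of $Uv$ and $Hv$. By \eqref{eq:second}, its mean $(\mu_U,\mu_H)$ satisfies $\E\mu_U^2\le C$ and $\E\mu_H^2\le C\fro H^2$. Let $\kappa>0$ be a small constant, chosen in the first case below.

\emph{Case $\fro H\le\kappa$.} By Lemma \ref{lem:anti} and Markov's inequality, with probability at least $1/2$,
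\[
c\le\|Uv\|\le C,\qquad|\mu_U|\le C,\qquad\|Hv\|+|\mu_H|\le C\kappa,
\]
with constants independent of $\kappa$. On this event, $\zeta_t\in[h/2,h]$ has conditional probability at least $ch$. Given such a value of $\zeta_t$, the variable $\ip{M_t}{H}$ is Gaussian with mean
\[
\mu_H+(\zeta_t-\mu_U)\frac{\ip{Uv}{Hv}}{\|Uv\|^2}\le C'\kappa .
\]
It is at most its mean with probability at least $1/2$. Choosing $\kappa=1/(16(C'+1))$ settles this case.

\emph{Case $\fro H>\kappa$.} Put $c_5=c_6\kappa/2$, and write $H=\alpha U+H_\perp$ with $\ip U{H_\perp}=0$. Then $c_6|\alpha|\le c_5+C\fro{H_\perp}$ and $|\alpha|\ge\kappa-\fro{H_\perp}$. Together these give $\fro{H_\perp}\ge c$.

Let $Q=\|Uv\|^2\|Hv\|^2-\ip{Uv}{Hv}^2$ be the Gram determinant. Let $U_a,H_a$ denote columns, let $N_{ab}=U_aH_b^\top-U_bH_a^\top$, and let $A_{ab}$ be the symmetric part of $N_{ab}$. Lagrange's identity reads $Q=\frac12\sum_{a,b}(v^\top A_{ab}v)^2$. Direct expansion gives
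\[
\sum_{a,b}\fro{N_{ab}}^2=2\fro H^2-2\Tr(U^2H^2),\qquad\sum_{a,b}\Tr(N_{ab}^2)=2\Tr(U^2H^2)-2\ip UH^2 .
\]
Averaging these identities yields $\sum_{a,b}\fro{A_{ab}}^2=\fro H^2-\ip UH^2=\fro{H_\perp}^2$. Given $x_j^\circ$ and $x_k^\circ$, the vector $v$ is Gaussian with covariance $(2/\nu^2)I$, so $v^\top A_{ab}v$ has conditional variance at least $8\nu^{-4}\fro{A_{ab}}^2$. Therefore $\E Q\ge c$. Assumption \ref{as:sg} and Minkowski's inequality give $\E\|Uv\|^8+\E\|Hv\|^8\le C$, so $\E Q^2\le C$.

By the Paley--Zygmund and Markov inequalities, with probability at least $c$ we have $Q\ge c$ and $\|Uv\|+\|Hv\|+|\mu_U|+|\mu_H|\le C$. On this event the conditional covariance has eigenvalues in $[c,C]$. The conditional density of the pair is then at least $c$ on $[h/2,h]\times[-2,-1]$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:degree}
Let $p\le n$, $h\in[1/n,2]$ and $N=mh$. Put $w_t=e^{-|\zeta_t|/h}$ and $d_i=\sum_{t\in S:\,i\in t}w_t$. Then
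\[
\max_id_i\prec\frac Nn+1,\qquad\sum_{t\in S}w_t\prec N+1,\qquad\max_{t\in\oS}\|M_t\|\prec p,\qquad\Big\|\sum_{t\in S}w_tM_t^2\Big\|\prec p(N+p).
\]
\end{lem}
\begin{proof}
By Chernoff's inequality, a sum of independent $[0,1]$-valued variables with total mean $A$ has $L^u$ norm $\lesssim A+u$. Let $\bar d_i=\sum_{t\in\oS:\,i\in t}w_t$. Given $x_i$, this consists of three sums over ordered pairs of other individuals, one for each position of $i$. Their kernels lie in $[0,1]$ and have mean $\lesssim h\ell$ by Lemma \ref{lem:anti}. By (T5), $\|\bar d_i\|_{L^u}\lesssim n^2(h\ell+u/n)$. Since $h\ge1/n$, we get $\bar d_i\prec n^2h$. Given $X$, both $d_i$ and $\sum_{t\in S}w_t$ are sums of independent $[0,1]$-valued variables, with means $s\bar d_i$ and $\frac s3\sum_i\bar d_i$. This proves the first two claims.

Apply (T6) to each nonempty $A\subseteq[n]$, with $u+2|A|\ell$ in place of $u$, and take a union bound. This gives
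\[
\Theta:=\max_{A\ne\emptyset}\frac{\|X_A\|^2}{p+|A|}\prec1 .
\]
We have $M_t=X_t^\top JX_t$ for a $3\times3$ symmetric matrix with $\|J\|\le2$. Hence $\|M_t\|\le2\Theta(p+3)$, which is the third claim, and $M_t^2\preceq4\Theta(p+3)\sum_{i\in t}x_ix_i^\top$. Finally, with $A(\theta)=\{i:d_i>\theta\}$,
\[
\Big\|\sum_id_ix_ix_i^\top\Big\|\le\int_0^{\max_id_i}\|X_{A(\theta)}\|^2d\theta\le\Theta\Big(p\max_id_i+\sum_id_i\Big)\prec N+p .
\]
Combining the last two bounds proves the fourth claim.
\end{proof}

\end{document}
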